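# Steps of the deterministic information bottleneck curve in deterministic scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

The deterministic information bottleneck (dIB) compresses an input $X$ into a variable $T$ that has low entropy and is informative about a label $Y$. When $Y$ is a function of $X$, Kolchinsky, Tracey and Van Kuyk showed that the dIB curve meets the diagonal at hard clusterings of the labels and forms "steps" in between. We show that, away from the ends of the curve, the worst-case size of these steps is doubly exponentially small in $H(Y)$. Specifically: (1) for every label distribution, every rate in $[1,H(Y)-1]$ is within $\exp(-e^{(1/7-o(1))H(Y)})$ of the entropy of a hard clustering; (2) the constant $1/7$ cannot be raised above $1/2$; and (3) for balanced classes, an entropy penalty needs doubly exponentially large curvature to select any point in this range other than a hard clustering. For $k$ balanced classes, the best earlier guarantee for hard clusterings was of order $(\log k)/k$, while ours is $\exp(-k^{1/6-o(1)})$.

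## 1 Introduction

The *information bottleneck* (IB) of Tishby et al. (1999) seeks a variable $T$, with $Y-X-T$ a Markov chain, that maximizes $I(Y;T)$ subject to $I(X;T)\le r$. The *deterministic IB* of Strouse & Schwab (2017) charges for the entropy of a discrete $T$ instead. Its trade-off is described by the *dIB curve*,
$$F_{\rm dIB}(r):=\sup\{I(Y;T): Y-X-T,\ H(T)\le r\}.\tag{1}$$

In many classification problems, $Y=f(X)$. Kolchinsky et al. (2019) showed that the IB curve then equals $r$ on $[0,H(Y)]$. Every point of it is attained by a trivial encoder that reveals or erases the label at random. The IB Lagrangian cannot explore the curve, but a squared penalty can.

Their conclusions for dIB (their Appendix B) are weaker. Random erasure is no longer optimal, since dIB charges for the randomness. They exhibit trivial solutions, and maximizers of the squared-dIB functional $I(Y;T)-\beta H(T)^2$, only at the entropies of *hard clusterings* $T=g(Y)$. Between those rates the curve drops below the diagonal in steps, whose size they leave unquantified.

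We determine how far these conclusions extend to the remaining rates. Let $k:=e^{H(Y)}$ be the effective number of classes. We prove three results.

1. For every label distribution, each rate in $[1,H(Y)-1]$ is within $\exp(-k^{1/7-o(1)})$ of the entropy of a hard clustering. This clustering merely copies or erases the label, except on classes of vanishing total probability.
2. For $k$ balanced classes, the dIB curve has $\exp(\Theta(\sqrt{k/\log k}))$ steps. At most rates it lies at least $\exp(-O(\sqrt{k/\log k}))$ below the diagonal.
3. In the interior of the curve, the squared-dIB functional finds only hard clusterings. For balanced classes, the same is true of every penalty with curvature up to $\exp(k^{1/6-o(1)})$, and false for some penalty with curvature $\exp(O(\sqrt{k/\log k}))$.

The closest earlier work is by Ebrahimi et al. (2024), who study (1) with $X=Y$ under the name *entropy-bounded information maximization*. Their greedy algorithm finds a hard clustering within $h(p_2)$ of optimal, where $h$ is binary entropy and $p_2$ is the second largest class probability. This is the best guarantee we know of. It is of order $(\log k)/k$ for balanced classes, and in general it need not vanish as $H(Y)$ grows. They also show that, close to a hard clustering, it is optimal to split a single class. We show that one split class suffices at every rate, though we do not address their conjectured rule for choosing the split.

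Maximizers of the dIB Lagrangian can be taken to be deterministic (Strouse & Schwab, 2017; Geiger & Amjad, 2016), and Tan et al. (2022) study the frontier of hard clusterings for general sources. Rodríguez Gálvez et al. (2020) show that increasing, strictly convex penalties explore the standard IB curve. Our third result limits any analogue for dIB.

Note that the exponents $1/7$ and $1/2$ do not match, and we do not close this gap. Our upper bound is an asymptotic existence statement and does not give an efficient algorithm.

Sections 2 and 3 describe the dIB curve. Sections 4–6 present the three results, and Section 7 gives an example. The main construction is in Appendix A.

## 2 Hard clusterings and dIB

Logarithms are natural. The label $Y=f(X)$ takes finitely many values, called classes, with probabilities $p_1\ge p_2\ge\dots\ge p_{\min}>0$. The classes are *balanced* if these probabilities are equal, in which case there are exactly $k$ classes. We write
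$$K:=2+\log(1/p_{\min}),\qquad \eta(x):=-x\log x,\qquad h(x):=\eta(x)+\eta(1-x).$$

Both $H(T)$ and $I(Y;T)$ depend only on the joint law of $(Y,T)$, and every channel from $Y$ can be implemented from $X$. We may therefore optimize (1) over encoders $q(t|y)$.

Let $\mathcal R:=\{H(g(Y))\}$, with $g$ ranging over all functions, be the finite set of *hard rates*. For $0\le r\le H(Y)$, let $r_-\le r\le r_+$ be the nearest hard rates on either side. A *step* is an interval between consecutive hard rates. The *gap* between the IB and dIB curves is
$$\Gamma(r):=r-F_{\rm dIB}(r).$$

Merging two symbols of probabilities $x$ and $z$ lowers entropy by an amount that obeys
$$0\le\eta(x)+\eta(z)-\eta(x+z)\le h(z)\le z\log(e/z).\tag{2}$$
Indeed, this amount increases with $x$ by concavity, from $0$ at $x=0$ to $h(z)$ at $x=1-z$.

## 3 The shape of the dIB curve when $Y=f(X)$

We first relate the curve to the set $\mathcal R$. Part (a) below uses the edge argument from reverse convex programming (Hillestad & Jacobsen, 1980).

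**Theorem 1.** *Let $0\le r\le H(Y)$.*

*(a) The supremum in (1) is attained by an encoder that splits at most one class between two symbols and is otherwise deterministic. Every maximizer has $H(T)=r$, so $F_{\rm dIB}$ is strictly increasing on $[0,H(Y)]$.*

*(b) $\operatorname{dist}(r,\mathcal R)/K\le\Gamma(r)\le r-r_-$.*

*(c) $\Gamma(r)\le p_2\log2$. For $k\ge2$ balanced classes, equality holds at $r=h(1/(2k))$.*

*Proof.* (a) Merging all but the first $n$ symbols of $T$ preserves feasibility, and the lost information tends to zero as $n\to\infty$. So it suffices to consider finite alphabets. Fix one. The feasible encoders form a compact set, and among the maximizers we choose a $q$ of largest Euclidean norm.

Consider the perturbations $v$ that vanish outside the support of $q$ and have $\sum_t v(t|y)=0$ for all $y$. They form a space of dimension $\sum_y(|\operatorname{supp}q(\cdot|y)|-1)$. If this dimension is at least two, then $H(T)$ has zero derivative along some $v\ne0$. Since $H(T)$ is concave in $q$, both $q\pm\epsilon v$ are feasible for small $\epsilon$. Since $I(Y;T)$ is convex in $q$, both are maximizers. One has larger norm than $q$, a contradiction.

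The dimension is thus at most one, which is the claimed form. Up to relabeling, encoders of this form make up a compact set, so the supremum is attained.

If $H(T)<r$, then $H(Y|T)>0$. Append to $T$ a copy of $Y$ that is independently erased with probability $1-\epsilon$. This raises $I(Y;T)$ by $\epsilon H(Y|T)$ and is feasible for small $\epsilon$. Hence $T$ is not a maximizer.

(b) A hard clustering of entropy $r_-$ has $I(Y;T)=r_-$, which gives the upper bound.

For the lower bound, take the maximizer $T$ from (a). If it splits no class, then $r\in\mathcal R$. Otherwise it splits a class of probability $p$ in proportions $\tau\le\frac12$ and $1-\tau$, and $\Gamma(r)=H(T|Y)=p\,h(\tau)$.

Let $T_0$ be the hard clustering that sends this class to its more likely symbol. Let $T'$ give the smaller share a symbol of its own. Both $T$ and $T_0$ arise from $T'$ by merging that symbol with another, possibly empty, one. By (2),
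$$|r-H(T_0)|\le p\tau\log\frac1\tau+p\tau\log\frac ep\le K\,p\,h(\tau),$$
where we used $\tau\log(1/\tau)\le h(\tau)$ and $\tau\le h(\tau)$.

(c) Start with all classes on one symbol. For $y=2,3,\dots$ in turn, move class $y$ continuously to a new symbol. Then $H(T)$ passes continuously from $0$ to $H(Y)$, while $H(T|Y)\le p_2\log2$ throughout. This gives the inequality.

For balanced classes, take $r<h(1/k)$ and the maximizer from (a). A distribution with no probability above $1-1/k$ is majorized by $(1-1/k,1/k)$, so its entropy is at least $h(1/k)$. Some symbol therefore has probability above $1-1/k$. It must receive everything except a share $\tau<1$ of one class. Thus
$$r=h(\tau/k),\qquad\Gamma(r)=h(\tau)/k.\tag{3}$$
The rate $r=h(1/(2k))$ corresponds to $\tau=\frac12$. ∎

## 4 Result 1: All interior rates are close to trivial hard clusterings

By Theorem 1(c), the gap can be of order $1/k$ near an end of the curve. Further inside it is much smaller, whatever the class probabilities.

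**Theorem 2.** *Fix $0<\theta\le1$ and $0<a<\theta/7$. There is a $k_0=k_0(a,\theta)$ such that, for every label distribution with $k=e^{H(Y)}\ge k_0$ and every $r\in[k^{\theta-1},\,H(Y)-k^{\theta-1}]$,*
$$\Gamma(r)\le r_+-r_-\le\exp(-k^a).$$
*For balanced classes, this holds for every $a<\theta/6$.*

The case $\theta=1$ covers the rates in $[1,H(Y)-1]$.

The difficulty is that we must approach *every* rate. A pigeonhole argument finds two clusterings whose entropies are very close, but their difference may be zero, or too small to be useful. We need differences of every magnitude from $1$ down to $\exp(-k^a)$.

We obtain them from a single polynomial. Encode a change of clustering as $P(x)=\sum_jc_jx^j$, where $c_j$ is the change in the number of clusters of size $j$. The entropy then changes by a multiple of $\int_0^\infty P(e^{-t})t^{-2}dt$. We take $P=x^sQ(x)^2$, where $Q$ has small coefficients and a zero of high order at $1$. The zero makes the integral tiny for large $s$. The square rules out cancellation, so increasing $s$ by one shrinks the integral by at most a constant factor, and no magnitude is skipped. Unequal classes are first assembled into nearly equal blocks by the sunflower lemma.

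This fine adjustment involves classes of total probability $o(1)$. Every other class is either copied or sent to one erasure symbol. Thus the "uninteresting" solutions of Kolchinsky et al. have deterministic counterparts at every interior rate, within $\exp(-k^a)$ of both the IB and dIB curves.

The conclusion also tolerates label noise. Suppose that $\Pr(Y\ne f(X))\le\delta\le\frac12$, with both variables taking values in $\mathcal Y$, and apply Theorem 2 to $f(X)$. By Fano's inequality, the resulting clustering has $H(T)\le r$ and
$$I(Y;T)\ge r-\exp(-k^a)-h(\delta)-\delta\log|\mathcal Y|,$$
while neither curve exceeds $r$.

## 5 Result 2: The double exponential cannot be improved

Our lower bound applies to the empirical distribution of any training set with $N$ examples. For balanced classes one may take $N=k$. The proof counts entropies through prime factorizations, in the spirit of the work of Andrews et al. (2006) on distinct multinomial coefficients.

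**Theorem 3.** *There are absolute constants $c,C>0$ with the following properties. If all class probabilities are multiples of $1/N$, with $N\ge2$, then $|\mathcal R|\le\exp(C\sqrt{N/\log N})$, and*
$$\Gamma(r)\ge\exp\big(-C\sqrt{N/\log N}\big)$$
*for all $r\in[0,H(Y)]$ outside a set of length at most $1/N$. For $k\ge2$ balanced classes, $|\mathcal R|\ge\exp(c\sqrt{k/\log k})$.*

*Proof.* Every hard rate equals $\log N-\frac1N\sum_in_i\log n_i$ for some partition $N=\sum_in_i$. Let $\pi_j$ be the $j$th prime. Its exponent in $n^n$ is a multiple of $\pi_j$. Hence
$$\sum_in_i\log n_i=\sum_jb_j\,\pi_j\log\pi_j\le N\log N$$
for some integers $b_j\ge0$, and it suffices to count the possible sequences $(b_j)$.

The entries with $j\le N^{1/4}$ can be chosen in $\exp(O(N^{1/4}\log N))$ ways. For $j>N^{1/4}$, Chebyshev's estimate $\pi_j=\Theta(j\log j)$ gives $\pi_j\log\pi_j=\Omega(j\log^2N)$. Therefore
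$$\sum_{j>N^{1/4}}jb_j=O(N/\log N).$$
These entries are thus the multiplicities of a partition of an integer of size $O(N/\log N)$. An integer $n$ has at most $e^{\pi\sqrt{2n/3}}$ partitions, and the bound on $|\mathcal R|$ follows.

By Theorem 1(b), the rates with $\Gamma(r)<\delta$ have total length at most $2K\delta|\mathcal R|$, where $K\le2+\log N$. Take $\delta=1/(2KN|\mathcal R|)$ and enlarge $C$.

Finally, the first $J$ primes sum to $O(J^2\log J)$, which is at most $k$ for some $J=\Omega(\sqrt{k/\log k})$. For any subset of these primes, form clusters of those sizes and leave the other classes as singletons. By unique factorization, the $2^J$ resulting entropies are distinct. ∎

To summarize, let $\Gamma^*(s)$ be the supremum of $\Gamma(r)$ over all label distributions with $H(Y)\ge s$ and all $r\in[1,H(Y)-1]$. For large $s$, Theorems 2 and 3 give
$$\exp\big(-e^{s/2}\big)\ \le\ \Gamma^*(s)\ \le\ \exp\big(-e^{(1/7-o(1))s}\big).$$

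The linear dependence on $\theta$ in Theorem 2 is also necessary. Take balanced classes and put $d=k^{\theta-1}$. A clustering of entropy at most $2d$ has at most $2kd$ classes outside its largest cluster. A clustering of entropy at least $\log k-2d$ has at most $2kd/\log2$ classes outside its singletons. So only $\exp(O(k^{\theta/2}))$ hard rates lie within $2d$ of either end. By Theorem 1(b), some rate at distance between $d$ and $2d$ from that end has gap at least $\exp(-O(k^{\theta/2}))$.

## 6 Result 3: Penalties of moderate curvature find only hard clusterings

One might hope to explore the steps by maximizing
$$\mathcal L_u(T):=I(Y;T)-u(H(T))$$
for a suitable penalty $u$. We say that $u$ has *curvature at most* $\kappa\ge0$ if $u(s)-\kappa s^2/2$ is concave. For smooth $u$, this means $u''\le\kappa$.

**Theorem 4.** *In the setting of Theorem 2, let $u$ have curvature at most $\kappa<2\exp(k^a)/K$. If $H(T)\in[k^{\theta-1},H(Y)-k^{\theta-1}]$ and $T$ is not a function of $Y$, then some hard clustering has strictly larger $\mathcal L_u$ than $T$.*

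*Proof.* Put $r=H(T)$ and $v(s)=s-u(s)$. Then $\mathcal L_u(T)=v(r)-H(T|Y)$, while a hard clustering of entropy $s$ scores $v(s)$. Convexity of $v(s)+\kappa s^2/2$ gives
$$\max\{v(r_-),v(r_+)\}\ge v(r)-\tfrac\kappa2(r-r_-)(r_+-r).$$
We have $H(T|Y)=r-I(Y;T)\ge\Gamma(r)$. Theorems 1(b) and 2 then give
$$(r-r_-)(r_+-r)\le(r_+-r_-)\operatorname{dist}(r,\mathcal R)\le\exp(-k^a)\,K\,H(T|Y).$$
Since $H(T|Y)>0$, the better of the two clusterings scores more than $v(r)-H(T|Y)$. ∎

This determines the maximizers of the squared-dIB functional. Take $\theta=1$, and suppose that $K\le\exp(k^a)$ and $r:=1/(2\beta)\in[2,H(Y)-2]$. Completing the square, as Kolchinsky et al. do, gives
$$I(Y;T)-\beta H(T)^2=\tfrac r2-H(T|Y)-\beta\,(H(T)-r)^2.$$
Any $T$ with $|H(T)-r|>1$ loses to the nearest hard clustering, and Theorem 4 applies to all other $T$. The maximizers are therefore exactly the hard clusterings whose entropy is closest to $1/(2\beta)$. The functional controls the rate to within $\exp(-k^a)$, but never reaches the inside of a step.

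The doubly exponential threshold is again of the right form. For many balanced classes, Theorem 3 gives an $r\in[1,2]$ with $d:=\operatorname{dist}(r,\mathcal R)\ge\exp(-O(\sqrt{k/\log k}))$. The penalty
$$u(s)=d^{-2}(\log k)\max\{s-r,0\}^2$$
has curvature $\exp(O(\sqrt{k/\log k}))$. Hard clusterings above $r$ score at most $0$, and those below $r$ score at most $r_-$. The optimal encoder at rate $r$ scores $F_{\rm dIB}(r)>r_-$ and beats them all.

## 7 An example: ten balanced classes

Ten balanced classes are an idealization of MNIST. The asymptotic bounds do not apply at this size, but the difference between the ends and the interior is already visible.

The first step runs from $0$ to $h(0.1)\approx0.325$. Equation (3) gives the curve on this step exactly. Its gap peaks at $(\log2)/10\approx0.069$, the largest gap on the whole curve. Just below the end of the step, the only feasible hard clustering is constant. So the guarantee $h(p_2)$ is tight there, and Theorem 2 must exclude the ends.

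In the interior, the cluster sizes $\{5,2,2,1\}$ and $\{6,1,1,1,1\}$ give rates of about $1.221$ and $1.228$. They differ by only $\frac1{10}\log(50000/46656)\approx0.007$.

## 8 Conclusion

Charging for an encoder's randomness might seem to remove the trivial solutions that IB admits in deterministic scenarios. We showed that trivial deterministic solutions remain at all interior rates, up to an error that is doubly exponentially small in $H(Y)$, and that an error of this form is unavoidable. The closeness of the hard rates also prevents penalties of moderate curvature from finding anything between them. It remains open where in $[1/7,1/2]$ the optimal exponent lies, and whether such accurate clusterings can be found efficiently.

## References

- R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194, 2021.
- G. E. Andrews, A. Knopfmacher and B. Zimmermann. On the number of distinct multinomial coefficients. *Journal of Number Theory* 118, 2006.
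- T. Bell, S. Chueluecha and L. Warnke. Note on sunflowers. *Discrete Mathematics* 344, 2021.
- P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society* 79, 1999.
- M. R. Ebrahimi, J. Chen and A. Khisti. Minimum entropy coupling with bottleneck. *NeurIPS*, 2024. arXiv:2410.21666.
- P. Erdős and A. Sárközy. Arithmetic progressions in subset sums. *Discrete Mathematics* 102, 1992.
- B. C. Geiger and R. A. Amjad. Hard clusters maximize mutual information. arXiv:1608.04872, 2016.
- R. J. Hillestad and S. E. Jacobsen. Linear programs with an additional reverse convex constraint. *Applied Mathematics and Optimization* 6, 1980.
- S. Iyer. Distribution of sums of square roots modulo 1. arXiv:2404.01069, 2024.
- A. Kolchinsky, B. D. Tracey and S. Van Kuyk. Caveats for information bottleneck in deterministic scenarios. *ICLR*, 2019. arXiv:1808.07593.
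- B. Rodríguez Gálvez, R. Thobaben and M. Skoglund. The convex information bottleneck Lagrangian. *Entropy* 22, 2020.
- D. J. Strouse and D. J. Schwab. The deterministic information bottleneck. *Neural Computation* 29, 2017.
- A. K. Tan, M. Tegmark and I. L. Chuang. Pareto-optimal clustering with the primal deterministic information bottleneck. arXiv:2204.02489, 2022.
- N. Tishby, F. C. Pereira and W. Bialek. The information bottleneck method. *Allerton Conference*, 1999.

## Appendix A: Hard clusterings with a prescribed entropy

We first prove two auxiliary theorems and then derive Theorem 2.

### A.1 Equal blocks

The pigeonhole argument in Step 1 is classical in the Prouhet–Tarry–Escott problem (see Borwein et al., 1999). A greedy expansion like that in Step 4 is used by Iyer (2024) for sums of square roots.

**Theorem 5.** *For every sufficiently large integer $m$, there are an integer $M\ge2$ with $M=O(m^6\log^3m)$ and a real number $\sigma$ with the following property. Every point of $[\sigma,\sigma+m]$ is within $e^{-m}$ of $\sum_in_i\log n_i$ for some partition $M=\sum_in_i$.*

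*Proof.* **Step 1: a polynomial with a zero of high order.** Let $d=\lceil4m^2\log_2m\rceil$, and consider the $2^d$ polynomials $A(x)=\sum_{j=0}^{d-1}\epsilon_jx^j$ with $\epsilon_j=\pm1$. Let $\|\cdot\|_4$ be the $L^4$ norm for the uniform probability measure on the unit circle. The average of
$$\|A\|_4^4=\sum_{i+j=i'+j'}\epsilon_i\epsilon_j\epsilon_{i'}\epsilon_{j'}$$
is $2d^2-d$. So at least $2^{d-1}$ of these polynomials have $\|A\|_4^4\le4d^2$.

The integer vector $(\sum_j\epsilon_jj^i)_{0\le i<m}$ takes at most $(3d^m)^m$ values, which is less than $2^{d-1}$ for large $m$. Hence two of the selected polynomials share this vector. Take half their difference, divide by a power of $x$, and adjust the sign. This gives a polynomial $Q$ of degree less than $d$, with coefficients in $\{-1,0,1\}$, such that
$$Q(0)=1,\qquad(1-x)^m\mid Q,\qquad\|Q\|_4^4\le4d^2.$$
By Parseval and Cauchy–Schwarz, the absolute values of the coefficients of $Q^2$ sum to at most $(2d)^{3/2}$.

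**Step 2: switches.** A *switch* is a pair of partitions, "off" and "on", of the same integer, called its *size*. Its *value* is the increase in $\sum n_i\log n_i$ from off to on.

For an integer $s\ge0$, write $x^sQ(x)^2=\sum_jc_jx^j$. Since this polynomial has a multiple zero at $1$, we have $\sum c_j=\sum jc_j=0$. For each $j\ge1$, put $|c_j|$ parts of size $j$ into "on" if $c_j>0$, and into "off" if $c_j<0$. This defines a switch of size at most $(s+2d)(2d)^{3/2}$. Its value is
$$\lambda_s=\sum_jc_j\,j\log j=\int_0^\infty e^{-st}\,Q(e^{-t})^2\,\frac{dt}{t^2}.\tag{A1}$$
To obtain (A1), multiply the identity
$$\int_0^\infty(e^{-jt}-1+jte^{-t})\,t^{-2}\,dt=j\log j-j$$
by $c_j$ and sum over $j$. This identity follows by integrating Frullani's formula $\int_0^\infty(e^{-t}-e^{-zt})\,t^{-1}dt=\log z$ over $z\in[0,j]$.

**Step 3: values of every magnitude.** For $t\ge2$ we have $|Q(e^{-t})-1|\le1/(e^2-1)$, so $\frac12\le Q(e^{-t})^2\le2$. It follows that $\lambda_0\ge\frac14$.

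It also follows that the part of (A1) over $[3,\infty)$ is at most $\frac23e^{-3s}$, while the part over $[2,3]$ is at least $\frac1{12}e^{-3s}$. The integrand is nonnegative, so the part over $[0,3]$ is at least $\lambda_s/9$. Hence
$$\lambda_{s+1}\ge e^{-3}\lambda_s/9\ge\lambda_s/200.\tag{A2}$$

The function $Q(e^{-t})$ vanishes to order at least $m$ at $0$. Its $m$th derivative is bounded by $d^{m+1}$ on $t\ge0$. Taylor's theorem gives $|Q(e^{-t})|\le d^{m+1}t^m/m!$, so for $s>0$,
$$\lambda_s\le\frac{d^{2m+2}(2m-2)!}{(m!)^2s^{2m-1}}\le d^2s\Big(\frac{2d}s\Big)^{2m}.$$
In particular, $\lambda_{6d}\le6d^39^{-m}\le e^{-m}$ for large $m$.

For $2\le i\le m$, take the least $s$ with $\lambda_s\le e^{-i}$. Then $1\le s\le6d$. By (A2), the corresponding switch has value $v_i\in[e^{-i}/200,\,e^{-i}]$. Its size is $O(d^{5/2})$.

**Step 4: greedy expansion.** Let $v_1=2\log2$ be the value of the switch $\{1,1\}\to\{2\}$. Take $m$ copies of this switch, and 3000 copies of the switch of value $v_i$ for each $2\le i\le m$. Their total size is $M=O(md^{5/2})=O(m^6\log^3m)$. Each setting of the switches gives a partition of $M$. Let $\sigma$ be the value of $\sum n_i\log n_i$ when all are off.

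Given a target in $[\sigma,\sigma+m]$, go through $i=1,\dots,m$. At stage $i$, turn on as many switches of value $v_i$ as possible without exceeding the target. There are always enough copies to bring the remainder below $v_i$, because $v_1>1$ and $v_{i-1}/v_i<3000$. The final remainder is below $v_m\le e^{-m}$. ∎

### A.2 Unequal classes

A *sunflower* is a family of sets whose pairwise intersections all equal one set, its core. We use the following theorem of Bell et al. (2021), which refines that of Alweiss et al. (2021). There is an absolute constant $C_0\ge4$ such that, for integers $m,M\ge2$, any family of at least $(C_0M\log m)^m$ distinct $m$-element sets contains a sunflower with $M$ members. Applying sunflowers to sets with equal sums goes back to Erdős & Sárközy (1992).

**Theorem 6.** *Let $m,M\ge2$, and take $J\ge e^2C_0\,mM\log m$ classes, each of probability at most $\mu$. Among them there are $M$ disjoint nonempty blocks, each of at most $m$ classes, whose probabilities differ by at most $\mu e^{-m}$.*

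*Proof.* There are at least $(J/m)^m$ sets of $m$ classes, and their probabilities lie in $[0,m\mu]$. Cover this range by at most $e^{2m}$ intervals of length $\mu e^{-m}$. One interval contains the probabilities of at least $(J/(e^2m))^m\ge(C_0M\log m)^m$ sets. Take a sunflower of $M$ of these sets and delete its core. The remaining blocks are disjoint, and they are nonempty because the sets are distinct and of equal size. Deleting the core does not change differences of probabilities. ∎

### A.3 Proof of Theorem 2

Choose $b>a$ and $\gamma$ with $7b<\gamma<\theta$. All estimates below hold for large $k$, uniformly over label distributions. We say that a family of clusters *contributes* the sum of $\eta$ over their probabilities.

**Step 1: many classes of similar probability.** For $j\ge0$, let $\ell_j=2^jk/e^2$. Let *level* $j$ consist of the classes with $1/(2\ell_j)<p_y\le1/\ell_j$. The classes in no level have $p_y>1/\ell_0$, so as singletons they contribute at most $\log\ell_0=H(Y)-2$. The classes in the levels therefore contribute at least $2$.

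A set of at most $\ell_j^\gamma$ singletons from level $j$ contributes at most $\ell_j^{\gamma-1}\log(2\ell_j)$. Put
$$\xi:=\sum_{j\ge0}\ell_j^{\gamma-1}\log(2\ell_j)=O(k^{\gamma-1}\log k)=o(k^{\theta-1}).$$
Since $\xi<2$, some level $j$ has more than $\ell_j^\gamma$ classes. Take the first such level, and write $\ell=\ell_j$.

Set $m=\lceil\ell^b\rceil$ and take $M$ from Theorem 5. Since $mM\log m=O(\ell^{7b}\log^4\ell)=o(\ell^\gamma)$, Theorem 6 gives $M$ blocks in this level whose probabilities differ by at most $e^{-m}/\ell$. Their union $G$ has at most $\ell^\gamma$ classes. Thus $p(G)\le\xi$, and by (2) every clustering of $G$ contributes between $0$ and $\xi$.

**Step 2: fine adjustment inside $G$.** Let $\nu>1/(2\ell)$ be the smallest block probability. Given a partition $M=\sum n_i$, group the blocks into clusters of $n_i$ blocks. The $i$th cluster has probability between $n_i\nu$ and $n_i\nu+n_ie^{-m}/\ell$. On $[1/(2\ell),1]$ we have $|\eta'|\le\log(2\ell)$. So the contribution of this clustering differs from
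$$\sum_i\eta(n_i\nu)=M\eta(\nu)-\nu\sum_in_i\log n_i$$
by at most $Me^{-m}\log(2\ell)/\ell\le e^{-m}$.

By Theorem 5, there is thus a number $B$ such that every point of $[B,B+m\nu]$ is within $2e^{-m}$ of the contribution of some clustering of $G$. Moreover,
$$|B|\le\xi+2e^{-m},\qquad m\nu\ge\frac m{2\ell}\ge\frac{\log(e\ell)}\ell\ge h(1/\ell).\tag{A3}$$

**Step 3: coarse adjustment outside $G$.** For $S\subseteq G^c$, keep the classes of $S$ as singletons and merge the rest of $G^c$. This contributes
$$R(S)=\sum_{y\in S}\eta(p_y)+\eta\big(1-p(G)-p(S)\big).$$
We have $R(\emptyset)\le p(G)\le\xi$ and $R(G^c)\ge H(Y)-\xi$. By (2), adding a class $y$ to $S$ raises $R$ by an amount between $0$ and $h(p_y)\le\log2$.

Let $L$ be the set of classes in $G^c$ of probability at most $1/\ell$. It consists of all classes in the levels except those in earlier levels and those in $G$. Hence $\sum_{y\in L}\eta(p_y)\ge2-2\xi$. For $S$ disjoint from $L$, (2) gives
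$$R(S\cup L)-R(S)\ge2-2\xi-\eta(p(L))\ge2-2\xi-1/e>\log2.\tag{A4}$$

We claim that for every $z\in[\xi,H(Y)-\xi]$ there is an $S$ with
$$0\le z-R(S)\le h(1/\ell).\tag{A5}$$
Start from $S=\emptyset$. Add the classes of $G^c\setminus L$ one at a time, stopping if the next would push $R$ above $z$. Then do the same with the classes of $L$.

If the second phase stops early, then (A5) holds. If the first phase stops early, it leaves $z-R(S)<\log2$, so the second also stops early by (A4). If neither stops early, then $z=R(G^c)$. This proves the claim.

**Step 4: combining the adjustments.** Let $s\in[\frac12k^{\theta-1},\,H(Y)-\frac12k^{\theta-1}]$. By (A3), $z=s-B$ lies in $[\xi,H(Y)-\xi]$. Choose $S$ as in (A5). Again by (A3), $s-R(S)\in[B,B+m\nu]$. Step 2 now supplies a clustering of $G$ that brings the total entropy within $2e^{-m}$ of $s$.

Apply this with $s=r-2e^{-m}$ and with $s=r+2e^{-m}$. We obtain hard rates in both $[r-4e^{-m},r]$ and $[r,r+4e^{-m}]$. Since $m\ge(k/e^2)^b$ and $b>a$,
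$$r_+-r_-\le8e^{-m}\le\exp(-k^a).$$
The bound on $\Gamma(r)$ follows from Theorem 1(b).

For balanced classes, take the blocks to be single classes. Step 1 then requires only $M\le\ell^\gamma$, for which $6b<\gamma$ suffices. The rest of the proof is unchanged. ∎
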